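\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,cite}
\allowdisplaybreaks
\newcommand{\ba}{\mathbf{a}}\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bze}{\bm{\zeta}}
\newcommand{\calU}{\mathcal{U}}\newcommand{\calE}{\mathcal{E}}
\newcommand{\calI}{\mathcal{I}}\newcommand{\calJ}{\mathcal{J}}
\newcommand{\E}{\mathbb{E}}\newcommand{\R}{\mathbb{R}}
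\newcommand{\PP}{\mathbb{P}}\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Sph}{\mathbb{S}^{m-1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{model}{Data Model}

\begin{document}
\title{Joint Coherence Pursuit: Robust Principal Component Analysis When Only the Orientation Is Random}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that exact robust Principal Component Analysis (PCA) from a vanishing fraction of inliers requires no probabilistic model for the inliers or for the outliers. Among $n$ points in $\R^m$, the inliers are any configuration in general position in an $r$-dimensional subspace, and the outliers are any configuration at all. Only the orientation of one set relative to the other is random. For every $r\le(1-\epsilon)m$ and $n$ polynomial in $m$, a polynomial-time algorithm splits off the inliers exactly once there are $(r+\sqrt n)\,\mathrm{polylog}(n)$ of them. When $r\lesssim m/\log n$ it needs only $r+O(r^2\log n/m)+1$ inliers, and when $r\lesssim\sqrt{m/\log n}$ it needs the minimum possible number, $r+1$. The algorithm orthogonalizes mutually coherent points and then ranks the data by their joint coherence with five sampled points. A lower bound for low-degree polynomials, valid even for uniformly distributed outliers, matches the exponent of $\sqrt n$ and both critical ranks. In this sense, structured outliers are no more harmful than unstructured ones.
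\end{abstract}

\section{Introduction}
Principal Component Analysis (PCA) fits a low-dimensional subspace to the columns of a data matrix, and a few outlying columns can ruin the fit. Robust PCA seeks the subspace of the remaining columns, the inliers. If the outliers are placed by an adversary who knows the subspace, efficient recovery is believed to require an inlier fraction of $r/m$, where $r$ is the rank and $m$ is the ambient dimension \cite{HM}. Far smaller fractions suffice if the outliers are independent and uniform on the sphere \cite{SC,HB}. In applications, however, outliers repeat, cluster and lie in subspaces of their own.

Rahmani and Atia \cite{RA} proposed Coherence Pursuit (CoP) in order to handle both kinds of outliers with one method. CoP scores each point by its total coherence with the data. Its analysis covers three cases: uniform inliers with uniform outliers, uniform inliers with one small cluster of outliers, and one cluster of inliers with uniform outliers. These models share a single feature, namely that the inliers are oriented at random relative to the outliers. We prove that this feature alone is enough for efficient recovery, and we determine how many inliers it takes.

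\subsection{The inlier-outlier structure}
\begin{model}\label{model}
Let $1\le r<m$, $n_1>r$ and $n=n_1+n_2$. The data matrix is
\begin{equation}
\bD=[\bR\bA\;\;\bB]\,\bT ,
\end{equation}
where the following hold.\\
1. The $n_1$ columns of $\bA$ lie in an $r$-dimensional subspace $\calU_0\subset\R^m$ and are in general position, i.e., any $r$ of them are linearly independent.\\
2. The $n_2$ columns of $\bB$ are nonzero, and $\bT$ is a permutation matrix.\\
3. The matrices $\bA$, $\bB$, $\bT$ are fixed, and $\bR$ is Haar distributed on the rotation group $SO(m)$.
\end{model}

The columns of $\bR\bA$ are the inliers, and they span $\calU=\bR\,\calU_0$. The matrix $\bA$ may be arbitrarily ill-conditioned. Random $\bA,\bB,\bT$ that are independent of $\bR$ are covered by conditioning, so the three cases above are included.

The outliers may contain independently rotated copies of $\bA$, and no algorithm can tell these from the inliers. We therefore ask for disjoint groups of columns, and say that an algorithm \emph{succeeds} if one of its groups is exactly the set of inliers. At most $n/n_1$ groups can have $n_1$ columns. If no $r$-dimensional subspace contains $n_1$ outliers, the inliers are the largest group of rank at most $r$, and $\calU$ is identified uniquely.

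\subsection{Notation and definitions}
The $i^{\text{th}}$ column of $\bA$ is $\ba_i$. The Euclidean and spectral norms are written $\|\cdot\|$, the entrywise product is $\circ$, and $\bP$ is the orthogonal projection onto $\calU_0$. For a scalar random variable, $\|f\|_q=(\E|f|^q)^{1/q}$. Functions on the unit sphere $\Sph$ are viewed as random variables under the uniform measure. The Gegenbauer polynomial of degree $p$ for $\Sph$ is $K_p$, with $K_p(1)=1$. For instance, $K_2(x)=(mx^2-1)/(m-1)$.

\begin{definition}
A family of unit vectors is $\nu$-incoherent if any two of its members have inner product at most $\nu$ in absolute value. The largest size of such a family in $\R^r$ is $N(r,\nu)$.
\end{definition}

Given a failure probability $\delta\in(0,1/2]$, we set
\begin{equation}\label{eq:par}
\ell=\log\frac n\delta,\qquad \mu=\sqrt{\frac{8\ell}{m}},\qquad j=\Big\lceil\frac{\log n}{4\log m}\Big\rceil,
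\end{equation}
and $\psi=(2\mu)^{-2j}K_{2j}$. Informal statements take $\delta=1/n$.

\section{Related Work}
A survey of the area is given in \cite{LM}. For data in general position, Hardt and Moitra \cite{HM} recover $\calU$ when $n_1/n>r/m$, and they show that smaller fractions are hard in the worst case under the Small Set Expansion hypothesis. Tyler's estimator has a sharp transition at the same fraction \cite{LZ}. List-decoding algorithms \cite{BK,RY} allow a majority of adversarial outliers. They assume a well-behaved inlier distribution, and their guarantees of arbitrarily small error take time whose exponent grows with $n/n_1$.

If inliers and outliers are both uniform, the number of outliers may be exponential in $m/r$ \cite{SC,HB}. The test in \cite{HB} declares an outlier when all its coherences are $O(\sqrt{\log n/m})$, so it misses any repeated outlier. Deterministic inliers are treated in \cite{SC} through an inradius, which may be arbitrarily small in Data Model~\ref{model}. Bhaskara et al.\ \cite{BCPV} perturb every point independently and reach the fraction $(r/m)^h$ from about $m^h$ points. This fraction is a constant when $r/m$ is constant and $n$ is polynomial in $m$.

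The high-probability guarantees for CoP \cite{RA} require $r^2\lesssim m$. They allow about $m(n_1/r)^2$ uniform outliers, or one cluster of about $n_1/\sqrt r$ outliers. Later analyses of structured outliers also concern particular structures \cite{MK,RL}.

The closest result in spirit is on graphs. In the semirandom planted clique problem, which originates in \cite{FK}, the edges leaving the clique are random and those outside it are adversarial. B{\l}asiok, Buhai, Kothari and Steurer \cite{BBKS} find cliques of size $\sqrt n\log^2n$ by correlating each row of the adjacency matrix with the entrywise product of three sampled rows. Step 3 of our algorithm borrows this device. Their analysis uses a constant planted block and independent edges across the cut. Here the inlier block is adversarial, and all $n_1n_2$ cross terms are functions of one $m\times m$ rotation. Their adversary, unlike ours, may see the random choices.

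We also use the threshold of \cite{HB}, the Welch bound \cite{Welch}, and the positivity of Gegenbauer kernels as in the theory of spherical codes \cite{DGS}. Growing a span from coherent neighbors appears in greedy subspace clustering \cite{PCS}.

\subsection{Motivation and summary of contributions}
To our knowledge, no earlier polynomial-time method handles arbitrary outlier structure at an inlier fraction $n^{-\Omega(1)}$ when $r$ is proportional to $m$, even for uniform inliers. This paper contributes the following.
\begin{itemize}
\item Exact recovery under Data Model~\ref{model}, with the inlier counts in Table~\ref{tab} (Theorems~\ref{thm:low} and~\ref{thm:high}).
\item A guarantee for noisy inliers, with noise power up to the order of $\sqrt{m/r}$ times the signal power (Theorem~\ref{thm:noise}).
\item A low-degree lower bound that matches the transitions in Table~\ref{tab} and the exponent of $n$ (Theorem~\ref{thm:lower}).
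\end{itemize}

\begin{table}[h]
\centering
\caption{Sufficient number of inliers for $n=m^{O(1)}$ and fixed $\epsilon$}\label{tab}
\begin{tabular}{|l|l|}\hline
Rank & Inliers\\ \hline
$r\le c\sqrt{m/\log n}$ & $r+1$\\ \hline
$r\le c\,m/\log n$ & $r+O(r^2\log n/m)+1$\\ \hline
$r\le(1-\epsilon)m$ & $(r+\sqrt n)\,\mathrm{polylog}(n)$\\ \hline
\end{tabular}
\end{table}

\begin{algorithm}[t]
\caption{Joint Coherence Pursuit}
\textbf{Input:} $\bD$ and $\delta$.

\smallbreak
\textbf{1. Normalization:} Set $\bx_i=\bd_i/\|\bd_i\|$. Every index is active and forms its own block.

\smallbreak
\textbf{2. Merging:} While two active indices have $|\bx_i^T\bx_{i'}|>\mu$, unite the blocks of the lexicographically first such pair.\\
\textbf{2.1} If the columns in the union are linearly dependent, record the union in index order and deactivate its indices.\\
\textbf{2.2} Otherwise, replace the vectors $\bx_i$ of the smaller block by their Gram--Schmidt orthonormalization against the larger block. Use index order, also to break ties.

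\smallbreak
\textbf{3. Joint Coherence Measurement:} For active indices set $H_{ii'}=\psi(\bx_i^T\bx_{i'})$ if $i\ne i'$, and $H_{ii}=0$. Repeat $\lceil n^{5/2}\rceil$ times:\\
\textbf{3.1} Draw $z_1,\dots,z_5$ independently and uniformly from $\{1,\dots,n\}$. Skip the trial unless they are distinct and active.\\
\textbf{3.2} Compute $\bp=\bH(\bh_{z_1}\circ\dots\circ\bh_{z_5})$. Rank the active indices by decreasing $\bp$ and record the first $m$ (all, if fewer).

\smallbreak
\textbf{4. Subspace Identification:} For each recorded list, find the shortest initial segment whose columns in $\bD$ are dependent, if there is one, and its unique circuit. If the circuit has at most $m$ columns, none of them already in a group, form a new group from all ungrouped columns in its span.

\smallbreak
\textbf{Output:} The groups.
\end{algorithm}

\section{Proposed Method}
The method is given in Algorithm 1, where a \emph{circuit} is a minimal linearly dependent set of columns. It does not need to know $r$ or $n_1$.

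\subsection{Removing the structure of the outliers}
The coherence between an inlier and an outlier is unlikely to exceed $\mu$. Two points with larger coherence are thus of the same type, although we do not know which. We may then replace them by an orthonormal basis of their span. Inliers stay inside $\calU$, and outliers stay independent of $\bR$. Step 2 repeats this operation. In the end either a dependent set of inliers has appeared, which reveals $\calU$, or all inliers survive inside a $\mu$-incoherent data set.

\subsection{Joint coherence}
Incoherent outliers can still add up in a sum such as $\sum_{i'}K_2(\bx_i^T\bx_{i'})$, which is the quadratic CoP score up to an affine change. Step 3 therefore weights the $i'$-th term by the kernel values between $\bx_{i'}$ and five sampled points. Suppose these points are inliers. Then the weights of distinct outliers are almost uncorrelated, and their total contribution is about $\sqrt n$. For many inliers $i$, the other inliers contribute about $n_1$.

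The degree $2j$ balances two requirements. The correlations are about $m^{-5j}$ and must be below $1/n$. On the other hand, an arbitrary inlier set is guaranteed to have a positive mean kernel value only if $n_1\gg m^j$.

\subsection{Computational complexity}
We count exact operations on real numbers. A vector changes in Step 2 only when its block at least doubles, so at most $n(1+\log_2n)$ vectors are ever formed. Each costs $O(mn)$ to form and to compare with the others. Without Step 3 the algorithm takes $O(mn^2\log n)$ operations, a logarithmic factor more than CoP. Step 3 and the processing of its lists add $O(n^{5/2}(n^2+m^3))$. The exponents do not depend on $r$, on the inlier fraction, or on $\log n/\log m$.

\section{Theoretical Investigations}
We treat low rank, high rank, noise and lower bounds in turn. The proofs are in Sections~\ref{sec:main} and~\ref{sec:inter}. The constants are not optimized, and those at high rank are meaningful only asymptotically.

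\subsection{Subspace recovery at low rank}
\begin{theorem}\label{thm:low}
Under Data Model~\ref{model}, if $n_1>N(r,\mu)$, then Algorithm 1 succeeds with probability at least $1-\delta$, with or without Step 3. This holds in particular if
\begin{equation}\label{eq:low1}
r^2<\frac{m}{8\ell}\quad\text{and}\quad n_1\ge r+1,
\end{equation}
or if
\begin{equation}\label{eq:low2}
r\le\frac{m}{16\ell}\quad\text{and}\quad n_1>r+\frac{16\,r^2\ell}{m}.
\end{equation}
\end{theorem}

Thus $2r+1$ inliers can be found among $\delta e^{m/(16r)}$ points, whatever the structure of the outliers. The count in (\ref{eq:low1}) cannot be lowered, since any $r$ points lie in an $r$-dimensional subspace.

\subsection{Subspace recovery at high rank}
The following is the main result. For $\epsilon\in(0,1)$ define
\begin{equation}\label{eq:Lambda}
\lambda=512\,\ell/\epsilon^3,\qquad \Lambda=\lambda^{150j}.
\end{equation}

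\begin{theorem}\label{thm:high}
Under Data Model~\ref{model}, if $r\le(1-\epsilon)m$ and
\begin{equation}\label{eq:high}
n_1\ge\Lambda\,(m+\sqrt n),
\end{equation}
then Algorithm 1 succeeds with probability at least $1-\delta$.
\end{theorem}

If $\epsilon$ is fixed and $n=m^{O(1)}$, then $\Lambda$ is polylogarithmic in $n$. More generally, $\Lambda=n^{o(1)}$ whenever $n\ge m$ and $\ell/\epsilon=m^{o(1)}$. Since $m<16\ell r$ outside the range of (\ref{eq:low2}), the two theorems show that
\[
n_1\ge16\,\ell\Lambda\,(r+\sqrt n)
\]
suffices for every $r\le(1-\epsilon)m$.

\begin{remark}
Suppose that the data contain $L$ independently rotated configurations, each meeting the conditions of one of the two theorems, together with arbitrary fixed outliers. Apply the theorem to each configuration, conditionally on the other rotations. With probability at least $1-L\delta$, all $L$ of them are output as groups. Algorithm 1 therefore also solves subspace clustering exactly, with arbitrary points in general position in each subspace. When $m^2\le n\le m^{O(1)}$, it allows $\sqrt n/\mathrm{polylog}(n)$ equally populated subspaces of dimension $0.99m$.
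\end{remark}

\subsection{Performance analysis with noisy data}
Orthogonalization can amplify noise, so for noisy data we replace Step 2 as follows. Join two columns if $|\bx_i^T\bx_{i'}|>\mu$, and keep active only the first column of each connected component of this graph.

\begin{theorem}\label{thm:noise}
Replace item 1 of Data Model~\ref{model} by the condition that the columns of $\bA$ are unit vectors with
\begin{equation}\label{eq:energy}
\|\bP\ba_i\|^2\ge\frac rm+\epsilon\sqrt{\frac rm}.
\end{equation}
Let $k$ be the number of components of the graph on the inliers. With probability at least $1-\delta$, both of the following hold.\\
(a) No component contains both an inlier and an outlier.\\
(b) If $k\ge\Lambda(m+\sqrt n)$, one of the rankings of Step 3 begins with at least $k/\Lambda$ inliers.
\end{theorem}

If $k$ is smaller, then by (a) some component already consists of at least $n_1/k$ inliers. The noise is part of $\bA$, so it is arbitrary but rotates with the subspace. Isotropic noise is of this form. Theorem~\ref{thm:noise} produces a list of sets, one of which is free of outliers. A bound on the subspace error would need a conditioning assumption on $\bA$, and we do not claim one.

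\subsection{The hardest distribution of inliers}
Let $\QQ$ be the law of $n$ independent uniform points on $\Sph$. Under $\QQ$, no $r+1$ columns are dependent almost surely. Any successful algorithm thus distinguishes Data Model~\ref{model} from $\QQ$. The next theorem shows when low-degree polynomials cannot.

\begin{theorem}\label{thm:lower}
Let $0<\gamma<1/2$, $m\ge\log^5n$, $r<m$ and
\[
r<n_1\le\min\{N(r,\nu),\,n^{1/2-\gamma}\}.
\]
Let $d\ge1$ be an integer with
\begin{equation}\label{eq:deg}
d\le\frac{\gamma^2\log^2n}{128\,(1+m\nu^2)}.
\end{equation}
There is a random $\bA$ with unit columns, in general position in $\calU_0$, with the following property. Let $\PP$ be the law of $\bD$ when $\bT$ is uniform and the outliers are independent and uniform on $\Sph$. Then every polynomial $f$ of degree at most $d$ in the entries of $\bD$ satisfies
\begin{equation}\label{eq:adv}
(\E_\PP f-\E_\QQ f)^2\le2n^{-\gamma}\operatorname{Var}_\QQ f .
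\end{equation}
\end{theorem}

Call a sequence of parameters \emph{low-degree hard} if (\ref{eq:adv}) holds for some inlier law with $d/\log n\to\infty$. This is the customary evidence against polynomial-time algorithms \cite{KWB}. By Theorem~\ref{thm:lower}, it holds below $n^{1/2-\gamma}$ as soon as $n_1$ vectors fit in $\R^r$ with coherence $o(\sqrt{\log n/m})$. By Theorem~\ref{thm:low}, the problem is easy as soon as they do not fit with coherence $4\sqrt{\log n/m}$. The same packing number governs both sides.

\begin{corollary}\label{cor}
Fix $\gamma$ and $C$. Let $m\to\infty$ with $m\le n\le m^C$ and $r<n_1\le n^{1/2-\gamma}$.\\
(a) If $r^2\log n/m\to\infty$, then $n_1=r+1$ is low-degree hard.\\
(b) If $r\log n/m\to\infty$, every such $n_1$ is low-degree hard.
\end{corollary}

So when $n$ is a power of $m$ larger than two, the threshold jumps from $O(r)$ to $n^{1/2+o(1)}$ as $r$ crosses the scale $m/\log n$. Part (a) parallels the square-root barrier for certifying restricted isometry \cite{DKWB}.

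\begin{remark}
In \cite{RA}, uniform inliers are regarded as the challenging case. They are not the worst case. Take $r/m$ to be a small constant, $n=m^{10}$ and $n_1=m^2$. Uniform inliers are then separated from uniform outliers in polynomial time \cite[Thm.~1.3]{SC}, whereas Corollary~\ref{cor}(b) applies. The hard inliers are spread more evenly than random ones.
\end{remark}

\begin{remark}
Theorem~\ref{thm:lower} is unconditional, but it concerns polynomials only. Low-degree predictions can fail, and they do fail for a different subspace recovery model whose null law is a Gaussian scale mixture \cite{JV}. Hardness for all efficient algorithms is not proved here. The case $m-r\le m^{1-\Omega(1)}$ of the upper bound also remains open.
\end{remark}

\section{Proofs of the Main Results}\label{sec:main}
We use the standard bound
\begin{equation}\label{eq:cap}
\Pr[\,|\bu^T\by|>x\,]\le2e^{-px^2/2},
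\end{equation}
for $\bu$ uniform on the unit sphere of a $p$-dimensional subspace and $\|\by\|\le1$. Lemmas stated here without proof are proved in Section~\ref{sec:inter}.

\medskip\noindent\textbf{Proof of Theorem \ref{thm:low}}\\
The \emph{separate runs} are the runs of Steps 1 and 2 on $\bA$ alone and on $\bB$ alone, with the same $\mu$ and with the indices that the columns have in $\bD$. They do not depend on $\bR$.

\begin{lemma}\label{lm:sep}
With probability at least $1-\delta/2$, Step 2 on $\bD$ records the same lists and leaves the same active indices as the separate runs. Its final vectors are theirs, with the inlier vectors multiplied by $\bR$.
\end{lemma}

\begin{lemma}\label{lm:id}
Almost surely, Algorithm 1 succeeds if some recorded list begins with $r+1$ inliers.
\end{lemma}

If the separate run on $\bA$ records nothing, it ends with $n_1$ vectors in $\calU_0$ that are $\mu$-incoherent. This is impossible when $n_1>N(r,\mu)$. It therefore records a dependent set, which has at least $r+1$ columns by general position. The two lemmas give the first claim.

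For the special cases, let $\bG$ be the Gram matrix of $k$ vectors in $\R^r$ that are $\nu$-incoherent. It has trace $k$ and rank at most $r$, so $k^2/r\le\|\bG\|_F^2\le k+k(k-1)\nu^2$. This is the Welch bound
\begin{equation}\label{eq:welch}
k-r\le r(k-1)\nu^2 .
\end{equation}
Taking $k=r+1$ shows that $N(r,\nu)=r$ if $\nu<1/r$. If $r\nu^2\le1/2$, then (\ref{eq:welch}) gives $k\le2r$, and hence $k\le r+2r^2\nu^2$. Now put $\nu=\mu$. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{thm:high}}\\
Three lemmas are needed. The first converts second moments into tail bounds, the second controls the outliers, and the third supplies the signal.

\begin{lemma}\label{lm:hyp}
Let $1\le d\le m-2$ and $q\ge2$. Then $\|f\|_q\le(q-1)^{2d}\|f\|_2$ in each of the following cases.\\
(a) $f$ is a polynomial of degree at most $d$ in independent uniform points of $\Sph$.\\
(b) $f=\sum_iF_i(\bR^T\by_i)$, with fixed unit vectors $\by_i$ and polynomials $F_i$ of degree at most $d$.
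\end{lemma}

\begin{lemma}\label{lm:dec}
Let $t\ge1$ and $d=2jt$, and suppose that $2d\le m\mu^2\le m$. Then $|\psi|\le1$ on $[-\mu,\mu]$. Moreover, let $\by_1,\dots,\by_M$ and $\bz_1,\dots,\bz_t$ be two fixed $\mu$-incoherent families, and let $|c_i|\le1$ be constants. Then
\begin{equation}\label{eq:dec}
\E\Big[\sum_{i=1}^Mc_i\prod_{h=1}^t\psi(\by_i^T\bR\bz_h)\Big]^2\le M+M^2(3\mu)^{d}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lm:sig}
Suppose that $\sqrt m\ge3e^8(2j)^4/\epsilon$. Any unit vectors $\by_1,\dots,\by_k$ that obey (\ref{eq:energy}) satisfy
\[
\frac1{k^2}\sum_{i,i'=1}^kK_{2j}(\by_i^T\by_{i'})\ge\Big(\frac{\epsilon^3}{8m}\Big)^j .
\]
\end{lemma}

These combine into the following statement about Step 3.

\begin{lemma}\label{lm:rank}
Fix disjoint sets $\calI,\calJ\subset\{1,\dots,n\}$ and two $\mu$-incoherent families $(\by_i)_{i\in\calI}$ and $(\by_i)_{i\in\calJ}$, the first obeying (\ref{eq:energy}). Run Step 3 with active set $\calI\cup\calJ$, where $\bx_i=\bR\by_i$ on $\calI$ and $\bx_i=\by_i$ on $\calJ$. If $k=|\calI|\ge\Lambda(m+\sqrt n)$, then with probability at least $1-\delta/2$ some ranking begins with at least $k/\Lambda$ elements of $\calI$.
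\end{lemma}

\begin{proof}
\emph{Parameters.} Since $k\le n$, we have $\Lambda\le\sqrt n\le m^{2j}$, and so $m\ge\lambda^{75}$. Also $n\ge m$, so that $j\le5\log n/(4\log m)\le\ell/3$. Hence Lemma~\ref{lm:sig} applies, Lemma~\ref{lm:dec} applies for $t\le6$, and Lemma~\ref{lm:hyp} applies for $d\le12j$. From $9\mu^2\le\lambda/m\le m^{-4/5}$ we get
\begin{equation}\label{eq:small}
(3\mu)^{10j}\le m^{-4j}\le\frac1n,\qquad(3\mu)^{j}\le\lambda^{-30j}.
\end{equation}
If $j\ge2$, then $j\le2(j-1)<\log n/(2\log m)$. Thus $m^j\le m+\sqrt n$ in all cases, and $k\ge2(8m/\epsilon^3)^j$.

\emph{Signal.} The block of $\bH$ on $\calI\times\calI$ does not depend on $\bR$, and its entries lie in $[-1,1]$. The same is true on $\calJ\times\calJ$. Removing the diagonal in Lemma~\ref{lm:sig} gives
\[
\frac1{k^2}\sum_{i,i'\in\calI}H_{ii'}\ge\Big(\frac{m}{32\ell}\Big)^j\Big[\Big(\frac{\epsilon^3}{8m}\Big)^j-\frac1k\Big]\ge\lambda^{-j}.
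\]
Put $\beta=\lambda^{-6j}$, and for $z_1,\dots,z_6\in\calI$ define
\[
S(z_1,\dots,z_6)=\sum_{i\in\calI}\prod_{h=1}^6H_{iz_h}\le k .
\]
By Jensen's inequality, the average of $S$ over $\calI^6$ is
\[
\sum_{i\in\calI}\Big(\frac1k\sum_{z\in\calI}H_{iz}\Big)^6\ge\beta k .
\]
So $S\ge\beta k/2$ on a fraction at least $\beta/2$ of $\calI^6$. The tuples with a repeated entry form a fraction at most $15/k\le\beta/4$.

Call $z_6$ a \emph{completion} of $(z_1,\dots,z_5)$ if the six indices are distinct and $S\ge\beta k/2$. Call $(z_1,\dots,z_5)$ \emph{good} if it has at least $\beta k/8$ completions. By averaging, a fraction at least $\beta/8$ of $\calI^5$ is good. Each trial draws a good tuple with probability at least
\[
(k/n)^5\beta/8\ge\Lambda^5\beta\,n^{-5/2}/8\ge2\ell\,n^{-5/2}.
\]
Some trial therefore does so, except with probability $e^{-2\ell}$. Condition on the first good tuple drawn. Goodness does not depend on $\bR$, so $\bR$ is still Haar distributed.

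\emph{Interference.} Write $w_{i'}=\prod_{h\le5}H_{i'z_h}$, so that $\bp(i)=\sum_{i'}H_{ii'}w_{i'}$. We bound three kinds of sums using (\ref{eq:dec}) and (\ref{eq:small}).
\begin{enumerate}
\item If $i$ is a completion, the sum over $i'\in\calI$ is at least $\beta k/2$. The sum over $i'\in\calJ$ has the form (\ref{eq:dec}) with $t=6$ and $c_{i'}=1$. Its $L^2$ norm is at most $\sqrt{2n}$.
\item If $i\in\calJ$, the sum over $i'\in\calJ$ has the form (\ref{eq:dec}) with $t=5$ and $c_{i'}=H_{ii'}$. Its $L^2$ norm is at most $\sqrt{2n}$.
\item If $i\in\calJ$, the sum over $i'\in\calI$ has the form (\ref{eq:dec}) with $t=1$, $c_{i'}=w_{i'}$ and $\bR^T$ in place of $\bR$. Its $L^2$ norm is at most $\sqrt n+k\lambda^{-30j}$.
\end{enumerate}
There are at most $2n$ of these random sums. Apply Lemma~\ref{lm:hyp}(b) with $q=2\ell$, followed by Markov's inequality. Except with probability $2ne^{-2\ell}$, each sum is bounded in absolute value by its $L^2$ norm times
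\[
e(2\ell)^{24j}\le\lambda^{24j}/100 .
\]
Since $\sqrt n\le k\lambda^{-30j}$, every $i\in\calJ$ then has $\bp(i)\le\beta k/25$, while every completion has $\bp(i)\ge\beta k/2-\beta k/25$. At least $\beta k/8\ge k/\Lambda$ elements of $\calI$ thus precede all of $\calJ$. The failure probability is at most $(2n+1)\delta^2/n^2\le\delta/2$.
\end{proof}

We return to the theorem. If the separate run on $\bA$ records a list, we conclude as in Theorem~\ref{thm:low}. Otherwise it ends with $n_1$ active vectors in $\calU_0$. They obey (\ref{eq:energy}) because $r/m+\epsilon\le1$. Apply Lemma~\ref{lm:rank} to the final vectors of the two separate runs, and intersect its event with that of Lemma~\ref{lm:sep}. With probability at least $1-\delta$, some ranking of Algorithm 1 begins with $n_1/\Lambda\ge m\ge r+1$ inliers. Lemma~\ref{lm:id} finishes the proof. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{thm:noise}}\\
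By (\ref{eq:cap}), some inlier is joined to an outlier with probability at most $2n_1n_2e^{-4\ell}\le\delta/2$. Otherwise (a) holds, and the active columns are those obtained from $\bA$ and $\bB$ separately. These are two fixed $\mu$-incoherent families, so Lemma~\ref{lm:rank} gives (b). \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{thm:lower}}\\
Set
\[
\kappa=1+m\nu^2,\quad\tau=\nu+2\sqrt{\frac{\log n}m},\quad\eta^2=\frac{r-1}{48m}.
\]
Since $\nu/\kappa\le1/(2\sqrt m)$, the hypotheses give $d\nu\le2^{-10}$ and $d\tau\le1/2$. Also $\nu\ge1/r$ by (\ref{eq:welch}), and so $r\ge2^{10}d$.

Take a $\nu$-incoherent family $\bv_1,\dots,\bv_{n_1}$ in $\calU_0$. Draw $\bu_i$ independently and uniformly from the unit sphere of $\calU_0\cap\bv_i^\perp$, and put
\[
\ba_i=\sqrt{1-\eta^2}\,\bv_i+\eta\,\bu_i .
\]
Each $\ba_i$ avoids any given proper subspace of $\calU_0$ almost surely, so these vectors are in general position. Let $\calE$ be the event that $|\ba_i^T\ba_{i'}|\le\tau$ and $|\ba_i^T\bv_{i'}|\le\tau$ for all $i\ne i'$. By (\ref{eq:cap}), each of $\eta|\bu_i^T\bv_{i'}|$ and $\eta|\bu_{i'}^T\ba_i|$ exceeds $\sqrt{\log n/m}$ with probability at most $2n^{-24}$. Hence $\Pr[\calE]\ge1/2$. We define $\bA$ by conditioning on $\calE$.

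\begin{lemma}\label{lm:dens}
For any $s\le d$ distinct columns of $\bR\bA$, their joint law has a density $L$ with respect to the uniform measure on $(\Sph)^s$, and $\|L\|_2^2\le e^{4\kappa s^2}$.
\end{lemma}

Let $g$ be a polynomial of degree at most $d$ in $s\le d$ points. Put $q=2+x$ with $x=16\kappa s/(\gamma\log n)$, and let $q'$ be the conjugate exponent. Interpolation between $L^1$ and $L^2$ gives $\|L\|_{q'}\le\|L\|_2^{2/q}$. By H\"older's inequality, Lemma~\ref{lm:hyp}(a) and (\ref{eq:deg}),
\begin{equation}\label{eq:local}
|\E_\QQ\,gL|\le e^{2dx}\,e^{4\kappa s^2/x}\,\|g\|_2\le n^{\gamma s/2}\|g\|_2 .
\end{equation}

Now write the orthogonal (Efron--Stein) decomposition $f=\sum_Vf_V$ under $\QQ$. Here $f_V$ depends only on the columns indexed by $V$, has mean zero in each of them, and has degree at most $d$. It vanishes if $|V|>d$. Under $\PP$, the conditional mean of $f_V$ given $\bT$ is zero if some position in $V$ holds an outlier. All positions in $V$ hold inliers with probability at most $(n_1/n)^{|V|}$, and then (\ref{eq:local}) applies. By the Cauchy--Schwarz inequality,
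\begin{align*}
(\E_\PP f-\E_\QQ f)^2&\le\operatorname{Var}_\QQ f\,\sum_{s=1}^d\binom ns\Big(\frac{n_1}n\Big)^{2s}n^{\gamma s}\\
&\le\operatorname{Var}_\QQ f\,\sum_{s\ge1}\frac{n^{-\gamma s}}{s!}.
\end{align*}
The last sum is at most $2n^{-\gamma}$. \hfill$\square$

\medskip\noindent\textbf{Proof of Corollary \ref{cor}}\\
It suffices to find $\nu$ with $N(r,\nu)\ge n_1$ and $m\nu^2=o(\log n)$. For (a), the regular simplex gives $\nu=1/r$. For (b) we use DeVore's construction \cite{DeVore}. Choose a prime $p\in[\sqrt r/2,\sqrt r]$ and a constant $h$ with $p^{h+1}\ge n$. The graphs of two distinct polynomials of degree at most $h$ over $\mathbb F_p$ share at most $h$ points. Their normalized indicators are thus $p^{h+1}$ vectors in $\R^{p^2}$ with coherence at most $\nu=h/p$, and $m\nu^2\le4h^2m/r$. \hfill$\square$

\section{Proofs of Intermediate Results}\label{sec:inter}
We recall some classical facts for $m\ge3$ \cite{AH}. The kernel $K_p(\by^T\bz)$ is positive semidefinite on $\Sph$, and it is a spherical harmonic of degree $p$ in each argument. If $\bu$ is uniform on the unit sphere of $\bz^\perp$, Laplace's formula states that
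\begin{equation}\label{eq:laplace}
K_p(\by^T\bz)=\E\,\big(\by^T(\bz+\mathrm i\,\bu)\big)^p .
\end{equation}
If $F=\sum_pF_p$ is the expansion of a real function in spherical harmonics, the Funk--Hecke formula gives
\begin{equation}\label{eq:FH}
\E\,F(\bR^T\by)F(\bR^T\by')=\sum_p\|F_p\|_2^2\,K_p(\by^T\by').
\end{equation}
Finally, with $(x)_s=x(x+1)\cdots(x+s-1)$,
\begin{equation}\label{eq:hyper}
K_{2j}(x)=\frac{(-1)^j(\frac12)_j}{(\frac{m-1}2)_j}\sum_{s=0}^j\frac{(-j)_s\,(j+\frac m2-1)_s}{(\frac12)_s\,s!}\,x^{2s}.
\end{equation}

\medskip\noindent\textbf{Proof of Lemma \ref{lm:sep}}\\
In the separate runs, each index carries at most $1+\log_2n\le n$ different vectors. There are thus at most $n_1n_2n^2\le n^4/4$ pairs $(\by,\by')$ in which $\by$ is ever formed from $\bA$ and $\by'$ is ever formed from $\bB$. These pairs are fixed. By (\ref{eq:cap}), they all satisfy $|(\bR\by)^T\by'|\le\mu$, except with probability $\delta^4/2$.

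On this event we argue by induction on the merges. Suppose that the current state consists of a state of each separate run, with the inlier vectors rotated. No mixed pair exceeds the threshold. The selected pair therefore lies within one type, and it is the first eligible pair of that type. Dependence and Gram--Schmidt orthonormalization commute with rotation, so the merge advances that separate run by one step. The loop stops exactly when both runs have stopped. \hfill$\square$

\medskip\noindent\textbf{Proof of Lemma \ref{lm:id}}\\
Almost surely, a span of inliers and a span of outliers intersect trivially whenever their dimensions sum to at most $m$. Thus no outlier lies in $\calU$, and no inlier lies in a proper subspace spanned by outliers. Also, no circuit with at most $m$ columns contains both types, since its linear relation would give a nonzero vector in both spans.

An outlier circuit used in Step 4 spans a proper subspace, so its group contains no inlier. An inlier circuit has $r+1\le m$ columns and spans $\calU$. By hypothesis Step 4 meets such a circuit, and the first one creates a group equal to the set of inliers. \hfill$\square$

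\medskip\noindent\textbf{Proof of Lemma \ref{lm:hyp}}\\
On a compact connected manifold with Ricci curvature at least $\rho>0$, the theorems of Bakry--\'Emery and Gross give $\|e^{t\Delta}g\|_q\le\|g\|_2$ for $e^{2\rho t}=q-1$ \cite[Ch.~5]{BGL}. Suppose that $f$ is a sum of eigenfunctions of $-\Delta$ with eigenvalues at most $\omega$. Taking $g=e^{-t\Delta}f$ yields
\[
\|f\|_q\le(q-1)^{\omega/(2\rho)}\|f\|_2 .
\]
In case (a), $\rho=m-2$ and $\omega=d(d+m-2)$. In case (b), give $SO(m)$ the Hilbert--Schmidt metric, for which $\rho=(m-2)/4$ \cite{Meckes}. On functions of $\bR^T\by$, its Laplacian acts as half the spherical Laplacian, so $\omega=d(d+m-2)/2$. In both cases $\omega/(2\rho)\le2d$. \hfill$\square$

\medskip\noindent\textbf{Proof of Lemma \ref{lm:dec}}\\
Let $\bu$ be uniform on the unit sphere of a subspace of dimension at least $m-1$, and let $\|\by\|\le1$. Then $\E(\bu^T\by)^{2d}\le(2d-1)!!/(m-1)^d$, which gives
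\begin{equation}\label{eq:mom}
\|\bu^T\by\|_{2d}\le\sqrt{2d/m}\le\mu .
\end{equation}
Together with (\ref{eq:laplace}), this implies
\begin{equation}\label{eq:Kbound}
|K_p(x)|\le(2\mu)^p\qquad(|x|\le\mu,\ p\le d),
\end{equation}
and the first claim follows.

Let $\bze_h=\bz_h+\mathrm i\,\bu_h$, where the $\bu_h$ are independent and uniform on the unit spheres of $\bz_h^\perp$. Define
\[
F(\by)=\E\prod_{h=1}^t(\by^T\bze_h)^{2j}.
\]
This is a homogeneous polynomial of degree $d$, equal to $\prod_hK_{2j}(\by^T\bz_h)$ on $\Sph$. We show that its harmonic components of low degree are small.

The Euclidean Laplacian $\Delta$ acts on a product of linear forms $\by^T\bze$ by summing over ordered pairs of factors and replacing each pair by $\bze^T\bze'$. Hence $\Delta^sF$ is the expectation of a sum of at most $d^{2s}$ terms. Each term has $s$ factors $\bze_h^T\bze_{h'}$ and $d-2s$ factors $\by^T\bze_h$.

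If $h=h'$, then $\bze_h^T\bze_{h'}=0$. Otherwise $\|\bze_h^T\bze_{h'}\|_{2d}\le4\mu$, by incoherence and (\ref{eq:mom}). For uniform $\by$ we also have $\|\by^T\bze_h\|_{2d}\le2\mu$. A term has at most $d$ factors, so the inequalities of Jensen and H\"older give
\begin{equation}\label{eq:lap}
\|\Delta^sF\|_2\le d^{2s}(4\mu)^s(2\mu)^{d-2s}=(2\mu)^d(d^2/\mu)^s .
\end{equation}

Write $F=\sum_s\|\by\|^{2s}F_{d-2s}$, where $F_p$ is harmonic and homogeneous of degree $p$. We have
\[
\Delta\big(\|\by\|^{2s}F_p\big)=2s(2s+2p+m-2)\|\by\|^{2s-2}F_p .
\]
So the harmonic component of degree $d-2s$ of $\Delta^sF$ is $F_{d-2s}$ times a constant that is at least $(2m)^ss!$. By orthogonality, (\ref{eq:lap}) and $d/m\le\mu^2/2$,
\[
\|F_{d-2s}\|_2\le(2\mu)^d\,\frac{(d\mu/4)^s}{s!}.
\]
For $i\ne i'$, (\ref{eq:FH}) and (\ref{eq:Kbound}) now give
\begin{align*}
|\E\,F(\bR^T\by_i)F(\bR^T\by_{i'})|&\le(2\mu)^{3d}\sum_{s\ge0}\Big(\frac{(d/8)^s}{s!}\Big)^2\\
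&\le(2\mu)^{3d}e^{d/4}\le(2\mu)^{2d}(3\mu)^d .
\end{align*}
For $i=i'$ the expectation is at most $(2\mu)^{2d}$, by (\ref{eq:lap}) with $s=0$. The sum in (\ref{eq:dec}) equals $(2\mu)^{-d}\sum_ic_iF(\bR^T\by_i)$, and expanding its square proves the bound. \hfill$\square$

\medskip\noindent\textbf{Proof of Lemma \ref{lm:sig}}\\
Let $\bu$ be uniform on the unit sphere of $\calU_0$. Then $\E(\by^T\bu)^{2s}=\|\bP\by\|^{2s}(\frac12)_s/(\frac r2)_s$. By (\ref{eq:hyper}), there is a polynomial $J$ of degree exactly $j$ such that
\[
\E\,K_{2j}(\by^T\bu)=J(\|\bP\by\|^2)\qquad(\by\in\Sph).
\]
The Chu--Vandermonde identity $\sum_s\frac{(-j)_s(b)_s}{(c)_s\,s!}=\frac{(c-b)_j}{(c)_j}$ gives
\[
J(1)=\prod_{i=0}^{j-1}\frac{(2i+1)(m-r+2i)}{(r+2i)(m-1+2i)}\ge\Big(\frac{1-r/m}{r}\Big)^j .
\]
Condition (\ref{eq:energy}) forces $1-r/m\ge\epsilon/2$, so $J(1)\ge(\epsilon/2r)^j$.

Next we locate the roots of $J$. Let $Y=\|\bP\by\|^2$ for uniform $\by$. This Beta variable has mean $r/m$ and variance at most $2r/m^2$. The function $J(Y)$ is a spherical harmonic of degree $2j$, so it is orthogonal to $1,Y,\dots,Y^{j-1}$. Thus $J$ is an orthogonal polynomial for $Y$, and its $j$ roots lie in $(0,1)$.

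For a root $x_0$, write $J(x)=(x-x_0)g(x)$. From $\E J(Y)g(Y)=0$ and H\"older's inequality,
\begin{align*}
\Big(x_0-\frac rm\Big)\|g(Y)\|_2^2&=\E\Big(Y-\frac rm\Big)g(Y)^2\\
&\le\Big\|Y-\frac rm\Big\|_{2j+1}\|g(Y)\|_{2+1/j}^2 .
\end{align*}
Apply Lemma~\ref{lm:hyp}(a) to the two factors, whose degrees in $\by$ are $2$ and at most $2j$. This gives
\[
x_0-\frac rm\le e^8(2j)^4\frac{\sqrt{2r}}m\le\frac\epsilon2\sqrt{\frac rm}.
\]
Factoring $J$ over its roots and using (\ref{eq:energy}), we obtain
\[
J(\|\bP\by_i\|^2)\ge J(1)\Big(\frac\epsilon2\sqrt{\frac rm}\Big)^j .
\]
The Cauchy--Schwarz inequality for the kernel $K_{2j}$, applied to the empirical measure of the $\by_i$ and to the law of $\bu$, states that
\[
\Big(\frac1k\sum_iJ(\|\bP\by_i\|^2)\Big)^2\le J(1)\cdot\frac1{k^2}\sum_{i,i'}K_{2j}(\by_i^T\by_{i'}).
\]
The double average is therefore at least $J(1)(\epsilon^2r/4m)^j\ge(\epsilon^3/8m)^j$. \hfill$\square$

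\medskip\noindent\textbf{Proof of Lemma \ref{lm:dens}}\\
Relabel the columns as $1,\dots,s$, and let $\bG$ be their Gram matrix. Both laws are invariant under $SO(m)$, which acts transitively on the $s$-tuples with a given Gram matrix because $s<m$. It thus suffices to compare the two densities of $(G_{hi})_{h<i}$.

\emph{The uniform law.} Put
\[
c_{M,p}=\pi^{-p/2}\,\Gamma(\tfrac M2)/\Gamma(\tfrac{M-p}2).
\]
Since $\sqrt{x-1/2}\le\Gamma(x+\frac12)/\Gamma(x)\le\sqrt x$, we have
\[
\Big(\frac{M-p-1}{2\pi}\Big)^{p/2}\le c_{M,p}\le\Big(\frac M{2\pi}\Big)^{p/2}.
\]
For independent uniform points, the density of the Gram entries is $(\det\bG)^{(m-s-1)/2}\prod_{p=1}^{s-1}c_{m,p}$ \cite[Sec.~5.1]{Muirhead}. On $\calE$ we have $\|\bG-\bI\|\le s\tau\le1/2$. As $\bG-\bI$ has trace zero, it follows that $\log\det\bG\ge-\|\bG-\bI\|_F^2$. At such $\bG$ the density is at least
\begin{equation}\label{eq:null}
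(\sqrt m/4)^{\binom s2}\exp\Big(-m\sum_{h<i}G_{hi}^2\Big).
\end{equation}

\emph{The planted law.} Reveal $\bu_1,\dots,\bu_s$ in order, before conditioning on $\calE$. Let $\calE_i\supset\calE$ be the event that $\ba_1,\dots,\ba_{i-1},\bv_i,\dots,\bv_s$ are $\tau$-incoherent. It is determined before $\bu_i$ is revealed. On $\calE_i$, the Gram matrix of these $s$ vectors has spectrum in $[1/2,3/2]$.

Let $p=i-1$, and let $\bM$ be the projection of $[\ba_1\cdots\ba_p]$ onto $\bv_i^\perp$. Then $\bM^T\bM$ is a Schur complement of a principal submatrix of that Gram matrix, so $\bM^T\bM\succeq\bI/2$. Given the past, $(G_{hi})_{h<i}$ is a translate of $\eta\bM^T\bu_i$. Any $p\le r-3$ orthonormal coordinates of $\bu_i$ have density at most $c_{r-1,p}$. On $\calE_i$, the conditional density of $(G_{hi})_{h<i}$ is therefore at most
\[
\eta^{-p}\,2^{p/2}\,c_{r-1,p}\le(48m/\pi)^{p/2}\le(4\sqrt m)^p .
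\]
Multiplying these bounds and dividing by $\Pr[\calE]$ shows that the planted density is at most $2(4\sqrt m)^{\binom s2}$. Since $\|L\|_2^2=\E[L\mid\calE]$, (\ref{eq:null}) gives
\begin{equation}\label{eq:L2}
\|L\|_2^2\le4\cdot4^{s^2}\,\E\Big[\mathbf 1_\calE\exp\Big(m\sum_{h<i}G_{hi}^2\Big)\Big].
\end{equation}

\emph{The exponential moment.} For $h<i$ we have $|G_{hi}|\le\nu+\eta|\bu_h^T\bv_i|+\eta|\ba_h^T\bu_i|$. Hence
\[
m\sum_{h<i}G_{hi}^2\le\frac32m\nu^2s^2+\frac{r-1}{16}\sum_{i=1}^s\bu_i^T\bW_i\bu_i ,
\]
where $\bW_i=\sum_{h<i}\ba_h\ba_h^T+\sum_{i<h\le s}\bv_h\bv_h^T$. This matrix is determined before $\bu_i$ is revealed, has rank less than $s$, and has norm at most $3/2$ on $\calE_i$.

Let $\bg$ be a standard Gaussian vector in $\calU_0\cap\bv_i^\perp$. Its length and direction are independent, and $\E\|\bg\|^2=r-1$. Conditionally on the past and on $\calE_i$, Jensen's inequality gives
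\[
\E\,e^{(r-1)\bu_i^T\bW_i\bu_i/16}\le\E\,e^{\bg^T\bW_i\bg/16}\le(13/16)^{-s/2}\le e^s .
\]
Bound $\mathbf 1_\calE$ by $\prod_i\mathbf 1_{\calE_i}$ and integrate out $\bu_s,\dots,\bu_1$ in turn. Then (\ref{eq:L2}) yields
\[
\|L\|_2^2\le4\,(4e)^{s^2}e^{3m\nu^2s^2/2}\le e^{4\kappa s^2},
\]
as claimed. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{HM} M. Hardt and A. Moitra, ``Algorithms and hardness for robust subspace recovery,'' in \emph{Proc. COLT}, 2013.
\bibitem{SC} M. Soltanolkotabi and E. J. Cand\`es, ``A geometric analysis of subspace clustering with outliers,'' \emph{Ann. Statist.}, vol. 40, no. 4, 2012.
\bibitem{HB} R. Heckel and H. B\"olcskei, ``Robust subspace clustering via thresholding,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, no. 11, 2015.
\bibitem{RA} M. Rahmani and G. K. Atia, ``Coherence pursuit: Fast, simple, and robust principal component analysis,'' arXiv:1609.04789, 2016.
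\bibitem{LM} G. Lerman and T. Maunu, ``An overview of robust subspace recovery,'' \emph{Proc. IEEE}, vol. 106, no. 8, 2018.
\bibitem{LZ} G. Lerman and T. Zhang, ``The sharp phase transition of Tyler's M-estimator for robust subspace recovery,'' arXiv:2606.06782, 2026.
\bibitem{BK} A. Bakshi and P. K. Kothari, ``List-decodable subspace recovery: Dimension independent error in polynomial time,'' in \emph{Proc. SODA}, 2021.
\bibitem{RY} P. Raghavendra and M. Yau, ``List decodable subspace recovery,'' in \emph{Proc. COLT}, 2020.
\bibitem{BCPV} A. Bhaskara, A. Chen, A. Perreault, and A. Vijayaraghavan, ``Smoothed analysis in unsupervised learning via decoupling,'' in \emph{Proc. FOCS}, 2019.
\bibitem{MK} V. Menon and S. Kalyani, ``Structured and unstructured outlier identification for robust PCA: A non iterative, parameter free algorithm,'' arXiv:1809.04445, 2018.
\bibitem{RL} M. Rahmani and P. Li, ``Closed-form, provable, and robust PCA via leverage statistics and innovation search,'' arXiv:2106.12190, 2021.
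\bibitem{FK} U. Feige and J. Kilian, ``Heuristics for semirandom graph problems,'' \emph{J. Comput. Syst. Sci.}, vol. 63, no. 4, 2001.
\bibitem{BBKS} J. B{\l}asiok, R.-D. Buhai, P. K. Kothari, and D. Steurer, ``Semirandom planted clique and the restricted isometry property,'' arXiv:2404.14159, 2024.
\bibitem{Welch} L. R. Welch, ``Lower bounds on the maximum cross correlation of signals,'' \emph{IEEE Trans. Inf. Theory}, vol. 20, no. 3, 1974.
\bibitem{DGS} P. Delsarte, J. M. Goethals, and J. J. Seidel, ``Spherical codes and designs,'' \emph{Geom. Dedicata}, vol. 6, 1977.
\bibitem{PCS} D. Park, C. Caramanis, and S. Sanghavi, ``Greedy subspace clustering,'' in \emph{Proc. NIPS}, 2014.
\bibitem{KWB} D. Kunisky, A. S. Wein, and A. S. Bandeira, ``Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio,'' arXiv:1907.11636, 2019.
\bibitem{DKWB} Y. Ding, D. Kunisky, A. S. Wein, and A. S. Bandeira, ``The average-case time complexity of certifying the restricted isometry property,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, no. 11, 2021.
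\bibitem{JV} H. Jia and A. Vijayaraghavan, ``Low-degree method fails to predict robust subspace recovery,'' arXiv:2603.02594, 2026.
\bibitem{DeVore} R. A. DeVore, ``Deterministic constructions of compressed sensing matrices,'' \emph{J. Complexity}, vol. 23, 2007.
\bibitem{AH} K. Atkinson and W. Han, \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Springer, 2012.
\bibitem{BGL} D. Bakry, I. Gentil, and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{Meckes} E. S. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge Univ. Press, 2019.
\bibitem{Muirhead} R. J. Muirhead, \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\end{thebibliography}
\end{document}
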